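\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\Id{{\rm Id}}
\def\mean{\mathop{\bf E}\nolimits}
\def\prob{\mathop{\bf P}\nolimits}
\def\rx{{\boldsymbol x}}
\def\rv{{\boldsymbol v}}

\title{A short proof of Cucker-Smale flocking under random failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $k$ agents that follow the discrete-time Cucker-Smale dynamics with time step at most $1/k$ and weights $(1+\text{distance})^{-\alpha}$, where $0\leq\alpha\leq1$. At each step, each link is lost independently with a fixed probability smaller than one. Canale, Dalmao, Mordecki and Souza showed that the agents flock almost surely, assuming small initial relative velocities when $\alpha=1$. We prove their theorem by telescoping a single inequality. The proof uses no spectral graph theory and no decay estimate, treats all $\alpha\in[0,1]$ at once, and does not need the smallness assumption.
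\end{abstract}

\section{Introduction and main result}

A model of collective motion is more convincing when its predictions survive imperfect communication. In the model of Cucker and Smale \cite{CS}, agents repeatedly average their velocities, and the main prediction is \emph{flocking}: the velocities reach a common limit and the shape of the group settles. Canale, Dalmao, Mordecki and Souza \cite{CDMS} proved that flocking survives independent random failures of the links, when the interaction decays sub-linearly with distance, or linearly with small initial relative velocities. This note gives a short elementary proof of their result.

Random links were studied earlier, for hierarchical flocks, by Dalmao and Mordecki \cite{DM}. Dong, Ha, Jung and Kim \cite{DHJK} treat randomly switching directed graphs, for sufficiently small decay exponents. In continuous time, Ancona, Bentaibi and Rossi \cite{ABR} cover decreasing non-integrable weights, provided that every time window of a fixed length carries a minimal amount of communication. Independent failures violate this hypothesis, since they produce arbitrarily long blackouts. Random failures are also the subject of \cite{RLX,HM}. We have not been able to consult these last two papers, so we claim no priority for the improvements of the statement of \cite{CDMS} obtained below.

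We turn to the model. There are $k\geq2$ agents and a time step $h$ with
\begin{equation}\label{eq:h}
0<h\leq\frac1k.
\end{equation}
For $t=0,1,\dots$, let $X_i[t],V_i[t]\in\R^3$ be the position and velocity of agent $i$ at time $th$. The initial state is deterministic, and
\begin{equation}\label{eq:cs}
\begin{cases}
X_i[t+1]=X_i[t]+hV_i[t],\\
V_i[t+1]=V_i[t]+h\sum_{j\neq i}a_{ij}[t]\,(V_j[t]-V_i[t]).
\end{cases}
\end{equation}
With $\|\cdot\|$ the Euclidean norm, the weights are
\begin{equation}\label{eq:weights}
a_{ij}[t]=\frac{\zeta^{ij}_t}{(1+\|X_i[t]-X_j[t]\|)^{\alpha}}.
\end{equation}
Here $\zeta^{ij}_t=\zeta^{ji}_t\in\{0,1\}$ records whether the link between $i$ and $j$ works at step $t$. The variables $\zeta^{ij}_t$ $(i<j,\ t\geq0)$ are independent, and $\prob(\zeta^{ij}_t=0)=\lambda$ is the failure rate.

Write $\bar X[t]$ and $\bar V[t]$ for the averages of the $k$ positions and of the $k$ velocities. Because the weights are symmetric, the interaction terms cancel when \eqref{eq:cs} is summed over $i$, and so $\bar V[t]=\bar V[0]$. The relative coordinates $\rx_i[t]=X_i[t]-\bar X[t]$ and $\rv_i[t]=V_i[t]-\bar V[0]$ therefore satisfy
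\begin{equation}\label{eq:relative}
\rx_i[t+1]=\rx_i[t]+h\rv_i[t],\qquad \sum_{j=1}^k\rv_j[t]=0.
\end{equation}

\begin{theorem}\label{theorem:main}
In the system \eqref{eq:h}--\eqref{eq:weights}, let $0\leq\alpha\leq1$ and $0\leq\lambda<1$. For every initial state there are random vectors $\hat\rx_1,\dots,\hat\rx_k\in\R^3$ such that, almost surely,
$$
V_i[t]\to\bar V[0]\quad\text{and}\quad X_i[t]-\bar X[t]\to\hat\rx_i\quad\text{as $t\to\infty$},\qquad i=1,\dots,k.
$$
\end{theorem}

\begin{remark}
This contains both parts of Theorem 1 in \cite{CDMS}. Part {\rm(i)} there is the case $\alpha<1$. Part {\rm(ii)} is the case $\alpha=1$ with initial relative velocity below a critical value $\rv^*$, and we see that one may take $\rv^*=\infty$.
\end{remark}

\begin{remark}\label{remark:rate}
Under the same hypotheses, the velocities almost surely converge exponentially fast, at a random rate. Exponential decay was suggested for $\alpha<1$ by the simulations in \cite{CDMS}, but was not proved there. See Section \ref{sec:complements}.
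\end{remark}

The proof in \cite{CDMS} measures the contraction of the velocities by the Fiedler number of the interaction graph, which it controls through two quoted spectral inequalities. Then, as in \cite{DM}, it bounds the distances by a linear function of time, estimates the expected products of the contraction factors, and tests the resulting series separately for $\alpha<1$ and $\alpha=1$. Two observations replace these steps. First, it is enough to gain at the times when \emph{no} link fails, and at those times the triangle inequality gives the contraction. Second, if distances are bounded by the length travelled, then the gain is proportional to the relative increase of this bound, and that increase is known before the current links are drawn. Hence the expectations telescope.

The ingredients have well-known antecedents. Balancing the loss of velocity against a primitive of the weight, here a logarithm, is the idea of the Lyapunov functional of Ha and Liu \cite{HL}; a time-sampled version appears in \cite{ABR}. Subtracting a common part from the rows of a stochastic matrix is the classical argument of Markov and Doeblin, and related contraction estimates are used for flocking in \cite{MT,DHJK,HR}. The maximum norm and the reduction to summable velocities are as in \cite{DM}. Summing expected decrements is the usual supermartingale argument, see \cite{RS}. Our contribution is the way they are combined, and no result of these papers is assumed.

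\section{Proof of Theorem \ref{theorem:main}}

Put
$$
u_t=\max_i\|\rv_i[t]\|,\qquad
r_t=1+\max_{i,j}\|X_i[0]-X_j[0]\|+2h\sum_{s<t}u_s.
$$
The distance between two agents grows by at most $2hu_s$ in step $s$, so $1+\|X_i[t]-X_j[t]\|\leq r_t$. We will show that the nondecreasing sequence $r_t$ has an almost surely finite limit $r_\infty$.

Let $\xi_t=\prod_{i<j}\zeta^{ij}_t$ be the indicator that no link fails at step $t$, and let $p=\mean\xi_t=(1-\lambda)^{k(k-1)/2}>0$. For fixed $t$, equation \eqref{eq:cs} gives $\rv_i[t+1]=\sum_jm_{ij}\rv_j[t]$, where
$$
m_{ij}=ha_{ij}[t]\quad(j\neq i),\qquad
m_{ii}=1-\sum_{j\neq i}m_{ij}\geq1-(k-1)h\geq h.
$$
Since $\alpha\leq1$ and $r_t\geq1$, all these coefficients are at least $\varepsilon=h\xi_t/r_t$. By \eqref{eq:relative} we may subtract $\varepsilon$ from each of them without changing $\rv_i[t+1]$. Thus
\begin{equation}\label{eq:contraction}
u_{t+1}=\max_i\Big\|\sum_{j=1}^k(m_{ij}-\varepsilon)\rv_j[t]\Big\|
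\leq(1-k\varepsilon)u_t=\Big(1-\frac{kh\xi_t}{r_t}\Big)u_t.
\end{equation}
Using $2hu_t=r_{t+1}-r_t$ and $y\geq\log(1+y)$, we get
\begin{equation}\label{eq:key}
u_t-u_{t+1}\geq\frac k2\,\xi_t\,\frac{r_{t+1}-r_t}{r_t}
\geq\frac k2\,\xi_t\log\frac{r_{t+1}}{r_t}.
\end{equation}

Both $r_t$ and $r_{t+1}=r_t+2hu_t$ are functions of the links drawn \emph{before} step $t$, so their ratio is independent of $\xi_t$. Take expectations in \eqref{eq:key}, where every variable has finitely many values, and sum over $t<T$:
$$
u_0\geq u_0-\mean u_T\geq\frac{kp}{2}\,\mean\log\frac{r_T}{r_0}.
$$
By monotone convergence,
\begin{equation}\label{eq:bound}
\mean\log\frac{r_\infty}{r_0}\leq\frac{2u_0}{kp}<\infty.
\end{equation}
So almost surely $r_\infty<\infty$, that is, $\sum_tu_t<\infty$. Then $\rv_i[t]\to0$, and $\rx_i[t]=\rx_i[0]+h\sum_{s<t}\rv_i[s]$ converges. This proves the theorem.\qed

\section{Two complements}\label{sec:complements}

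The proof is complete, and this section only records two further facts.

The first is the rate announced in Remark \ref{remark:rate}. From \eqref{eq:contraction} and $r_s\leq r_\infty$,
$$
u_t\leq u_0\exp\Big(-\frac{kh}{r_\infty}\sum_{s<t}\xi_s\Big).
$$
By the strong law of large numbers, $t^{-1}\sum_{s<t}\xi_s\to p$. Hence, almost surely, $u_t\leq u_0e^{-ct}$ for all large $t$, where $c=khp/(2r_\infty)>0$.

The second concerns the constant in \eqref{eq:bound}, which is poor for large flocks because steps without failures are rare. A little linear algebra lets the same telescoping use every link. Let $w_t=(\sum_i\|\rv_i[t]\|^2)^{1/2}\geq u_t$, and let $L$ be the symmetric operator on $(\R^3)^k$ given by $(Ly)_i=\sum_{j\neq i}a_{ij}[t](y_i-y_j)$. We have
$$
\langle y,Ly\rangle=\sum_{i<j}a_{ij}[t]\|y_i-y_j\|^2,\qquad
\sum_{i<j}\|y_i-y_j\|^2=k\sum_i\|y_i\|^2-\Big\|\sum_iy_i\Big\|^2.
$$
With \eqref{eq:h} these give $0\leq hL\leq\Id$, hence $(\Id-hL)^2\leq\Id-hL$. As $\rv[t+1]=(\Id-hL)\rv[t]$, it follows that
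$$
w_{t+1}^2\leq w_t^2-\frac h{r_t}\sum_{i<j}\zeta^{ij}_t\|\rv_i[t]-\rv_j[t]\|^2.
$$
Let $\mean_t$ denote expectation given the links drawn before step $t$. Then $\mean_tw_{t+1}^2\leq(1-kh(1-\lambda)/r_t)\,w_t^2$. Jensen's inequality and $\sqrt{1-z}\leq1-z/2$ now yield
$$
w_t-\mean_tw_{t+1}\geq\frac{kh(1-\lambda)}{2r_t}\,w_t\geq\frac{k(1-\lambda)}4\log\frac{r_{t+1}}{r_t}.
$$
Summing expectations as before, we obtain
$$
\mean\log\frac{r_\infty}{r_0}\leq\frac{4w_0}{k(1-\lambda)}.
$$
This computation uses independence only between different steps. Theorem \ref{theorem:main} therefore remains true if the symmetric links of a single step depend on each other arbitrarily, as long as different steps are independent and each link fails with probability $\lambda<1$.

\end{document}
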